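\documentclass[11pt]{article}
\usepackage{times,natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dv}{div}

\title{How Conditioning Enters the Learning Phase:\\ Minimax Rates for Log-Concave Distributions and Their Scores}
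\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models remove the condition number $\kappa$ from the cost of sampling, while for Gaussian targets noise seems to bring nothing to learning. We determine how $\kappa$ enters the learning phase for log-concave targets in dimension $d$. Our bounds match up to a factor $\log d$ in the exponent, for sample sizes up to $e^{cd}$. Learning a strongly log-concave distribution to 2-Wasserstein error $\eps\sqrt{d\lambda_{\max}}$ takes $\exp\big(\tilde\Theta(\min\{\eps^{-1},\kappa^{1/3}\eps^{-2/3}\})\big)$ samples, so conditioning has a price, and this price saturates. In fact, every log-concave distribution with covariance $\Sigma$ can be learned to error $\eps\sqrt{\Tr\Sigma}$ from $d^{O(1/\eps)}$ samples, and $e^{\Omega(1/\eps)}$ samples are necessary. Scores behave differently. At a fixed relative accuracy, the score at noise level $t$ takes $\exp(\tilde\Theta(\kappa_t))$ samples, where $\kappa_t=(t+\lambda_{\max})/(t+\lambda_{\min})$. Beyond Gaussians, noise therefore removes an exponential dependence on $\kappa$ from score learning. The upper bounds rest on dimension-free Sobolev estimates for the optimal transport map from the Gaussian, and the lower bounds on random convex potentials built from Poisson processes.
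\end{abstract}

\section{Introduction}

A score-based generative model is built in two phases. A score is first estimated from data \citep{hyvarinen,vincent}, and an iterative sampler then turns it into new points. Langevin methods use the score of the target itself, whereas diffusion models use the scores of its noisy versions \citep{song2021}. \citet{perbost} asked in which of the two phases the noise helps, and answered for Gaussian targets. In the sampling phase, noise removes a factor $\sqrt\kappa$ from the error, where $\kappa$ is the condition number. In the learning phase, it acts like early stopping of gradient descent, and they suggested that the advantage of diffusion models does not originate there.

The first conclusion has counterparts for log-concave targets \citep{wainwright,koike}. The second is hard to test on Gaussians, because conditioning is no obstacle to learning them: the empirical covariance reaches a fixed relative Wasserstein error from $O(d)$ samples whatever the value of $\kappa$. Our goal is to find what conditioning costs in the learning phase for general log-concave targets, and how much of that cost noise removes. As in \citet{perbost}, errors are measured in the 2-Wasserstein distance and compared with the scale of the target, $\sqrt{\Tr\Sigma}$ or $\sqrt{d\lambda_{\max}}$. We work with at most exponentially many samples in the dimension, a regime on which classical fixed-dimension rates give little information.

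\paragraph{Contributions.}
In Section~\ref{sec:dist}, we obtain the minimax rate for learning the distribution, jointly in the sample size $m$ and in $\kappa$. Up to powers of $\log d$, the relative error is
\[
\min\Big(\frac{1}{\log m},\ \frac{\sqrt\kappa}{(\log m)^{3/2}}\Big).
\]
The first term is the minimax rate over \emph{all} log-concave distributions, with no smoothness or strong convexity. A single estimator attains both terms without knowing $\kappa$. In Section~\ref{sec:score}, we show that the sample complexity of the score is exponential in $\kappa$, and that noise replaces $\kappa$ in this exponent by the condition number $\kappa_t$ of the noisy target. Table~\ref{tab} collects the results.

\begin{table}[t]
\caption{Sample complexities. For each task, $e^{ck}$ samples are necessary and $(ed/k)^{Ck}$ are sufficient, provided $C\le k\le d$ and $\eps\le c$, where $c$ and $C$ are universal constants.}
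\label{tab}
\centering
\smallskip
\begin{tabular}{llc}
\toprule
\textbf{Object to learn} & \textbf{Accuracy} & \textbf{Exponent $k$}\\
\midrule
Any log-concave distribution & $W_2\le\eps\sqrt{\Tr\Sigma}$ & $\eps^{-1}$\\
Distribution with condition number $\kappa$ & $W_2\le\eps\sqrt{d\lambda_{\max}}$ & $\min(\eps^{-1},\,\kappa^{1/3}\eps^{-2/3})$\\
Unnoised score & relative $L^2$ error $\eps$ & $\kappa\,\eps^{-2}$\\
Score at noise level $t$ & small fixed relative $L^2$ error & $\kappa_t$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest work is \citet{baliga}. For laws whose log-density has curvature at most a fixed $K$ and whose Gaussian posteriors have covariance at most $K$, it shows that $\binom{d+k}{k}^{\Theta(1)}$ samples correspond to squared Wasserstein error $d/k^3$ and squared score error $d/k$. That class includes laws that are not log-concave, but the constants depend on $K$, exponentially in $K^3$ in the main comparison. Ill-conditioned targets and targets with a boundary are thus left open. We find the dependence on $\kappa$, and show that the exponent of the rate changes when $\kappa$ is large. Our Lemma~\ref{lem:interp} adapts an inequality of that paper.

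For strongly log-concave targets, a condition-free bound of $d^{O(1/\eps^2)}$ samples can be derived from Caffarelli's contraction theorem and the rate $k^{-1/2}$ for approximating Lipschitz functions by polynomials of degree $k$. On this rate and its uses in learning, see \citet{bizeul} and \citet{chandrasekaran}. It cannot be improved for Lipschitz maps, so the exponent $1/\eps$ requires more regularity. In fixed dimension, minimax rates are known for log-concave densities in Hellinger distance \citep{kim,kur}, for smooth densities in Wasserstein distance \citep{nilesweed}, and for Lipschitz scores \citep{wibisono}. \citet{koehler} attribute the inefficiency of score matching to poor isoperimetry. Our hard targets all have Poincar\'e constant at most one.

Our regularity estimates differentiate the Monge--Amp\`ere equation, following \citet{kol13}. His trace identity, together with Caffarelli's theorem, already bounds the second derivatives of the transport map in the strongly log-concave case. Exploiting the symmetry of the third derivatives of the potential is an idea from work on moment measures and thin shells \citep{klartag14,chenklartag}. Our next-order estimate is an integrated version of a computation of Calabi, which \citet{kol14} and \citet{kk17} developed for optimal transport. The lower bound is in the spirit of the random polytopes of \citet{nazarov}.

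\section{Distributions: the condition-number dependence saturates}
\label{sec:dist}

\subsection{Problem setup}

We observe $m$ independent samples from a log-concave law $P$ on $\R^d$, with unknown mean and unknown covariance $\Sigma$. We say that $P$ has condition number at most $\kappa=\lambda_{\max}/\lambda_{\min}$ if it has a density $e^{-V}$ with $\nabla V$ Lipschitz and
\[
\lambda_{\max}^{-1}\I\preceq\nabla^2V\preceq\lambda_{\min}^{-1}\I\quad\text{almost everywhere.}
\]
For a Gaussian, one can take for $\lambda_{\min}$ and $\lambda_{\max}$ the extreme eigenvalues of $\Sigma$. We normalize $\lambda_{\max}=1$ and denote this class by $\cP_\kappa$. To restore the scale in Wasserstein bounds, replace $\sqrt d$ by $\sqrt{d\lambda_{\max}}$. The class $\cP_\infty$ only requires $V-|x|^2/2$ to be convex, with values in $\R\cup\{\infty\}$. Every $P\in\cP_\infty$ has $\Tr\Sigma\le d$.

Estimators may be randomized, and their running time is not restricted. The risk of an estimator $\hat P$ is
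\[
\cR(\hat P,P)=\big(\E\,W_2^2(\hat P,P)\big)^{1/2}.
\]
We write $\gamma=\mathcal N(0,\I)$, and $c,C$ for positive universal constants whose values may change. Sample sizes are indexed by an integer $k\ge1$ through
\[
m(d,k)=4k^{17}d\binom{d+k}{k},\qquad\text{so that}\qquad \log m(d,k)\le Ck\log(ed/k)\quad\text{for }k\le d .
\]

\subsection{Minimax rates: two regimes}

\begin{theorem}[Distribution learning]
\label{thm:dist}
\leavevmode
\begin{itemize}
\item[(i)] Let $k\ge1$ and $m\ge m(d,k)$. There is an estimator $\hat P$, depending only on $k$ and the samples, such that
\[
\cR(\hat P,P)\le C\,\frac{\sqrt{\Tr\Sigma}}{k}\qquad\text{for every log-concave }P,
\]
and
\[
\cR(\hat P,P)\le C\sqrt d\,\min\Big(\frac1k,\frac{\sqrt\kappa}{k^{3/2}}\Big)\qquad\text{for every $\kappa$ and every }P\in\cP_\kappa .
\]
\item[(ii)] Let $\kappa\in[2,\infty]$, $200\le k\le d$ and $m\le\frac12e^{k/2}$. Every estimator satisfies
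\[
\sup_{P\in\cP_\kappa}\cR(\hat P,P)\ge c\sqrt d\,\min\Big(\frac1k,\frac{\sqrt\kappa}{k^{3/2}}\Big).
\]
\end{itemize}
\end{theorem}

A factor $\sqrt\kappa$ thus appears in the learning error, as it does in the error of Langevin samplers. Here it is information-theoretic, so neither noising nor any other procedure avoids it. It stops growing once $\kappa$ reaches the order of $\log m$. From then on, targets in $\cP_\kappa$ are about as hard as arbitrary log-concave laws, including uniform laws on convex bodies. We can restate the theorem as a sample complexity.

\begin{corollary}[$\eps$-complexity]
\label{cor}
Let $\kappa\in[2,\infty]$ and $\eps\le c$, and assume that $k_\eps:=\min(\eps^{-1},\kappa^{1/3}\eps^{-2/3})\le d$. The least sample size $m_\eps$ for which some estimator has risk at most $\eps\sqrt d$ on all of $\cP_\kappa$ satisfies
\[
c\,k_\eps\le\log m_\eps\le C\,k_\eps\log(ed/k_\eps).
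\]
The same bounds hold with $k_\eps=1/\eps$ for risk $\eps\sqrt{\Tr\Sigma}$ over all log-concave laws.
\end{corollary}

For example, learning every log-concave law with $\Sigma\preceq\I$ to \emph{absolute} Wasserstein error one takes $\exp(\tilde\Theta(\sqrt d))$ samples. In $\cP_\kappa$ with $2\le\kappa\le\sqrt d$, it takes $\exp(\tilde\Theta((\kappa d)^{1/3}))$.

\begin{remark}[The remaining gap]
The bounds on $\log m_\eps$ match up to a constant when $k_\eps$ is proportional to $d$, and up to $\log d$ in general. This factor matters when $\eps$ is fixed and $d\to\infty$. In that regime, the exponent of $d$ for log-concave laws lies between the order $\eps^{-2/3}$ of \citet{baliga} and our $\eps^{-1}$.
\end{remark}

\subsection{Transport maps: regularity without smoothness of the target}

The estimator of Theorem~\ref{thm:dist} is a one-step generator: it applies a polynomial of degree $k$ to a Gaussian vector and clips the result. It succeeds because the map that generates a log-concave law is much smoother than the density. Let $T=\nabla\Phi$ be the Brenier map from $\gamma$ to $P$, and let $\Pi_k$ be the orthogonal projection of $L^2(\gamma;\R^d)$ onto polynomial maps of degree at most $k$.

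\begin{theorem}[Transport maps]
\label{thm:map}
For every log-concave $P$ and every $k\ge1$,
\begin{equation}
\label{eq:tail1}
\|T-\Pi_kT\|_{L^2(\gamma)}^2\le\frac{\Tr\Sigma}{3k^2}.
\end{equation}
If $P\in\cP_\kappa$, then also
\begin{equation}
\label{eq:tail2}
\|T-\Pi_kT\|_{L^2(\gamma)}^2\le\frac{24\,\kappa d}{k^3}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:map}, establishes two Sobolev inequalities for smooth targets, the second one in $\cP_\kappa$:
\begin{equation}
\label{eq:sobolev}
\E_\gamma|\nabla^2T|^2\le\tfrac13\,\E_\gamma|\nabla T|^2,\qquad \E_\gamma|\nabla^3T|^2\le18\,\kappa d .
\end{equation}
Here $|\cdot|$ is the Euclidean norm of a tensor. The first inequality uses only the convexity of $V$. Its constant is attained by the uniform law on an interval, for which $T'(z)\propto e^{-z^2/2}$. This example also shows why a boundary is harmless: the density jumps there, but $T$ approaches it smoothly as $|z|\to\infty$.

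What does cause difficulty is a large number of small creases in the potential. The hard targets of Appendix~\ref{app:dist} are products of $k$-dimensional blocks, each containing exponentially many creases, rounded off to curvature $\kappa$. Their average curvature $\E\Delta V/d$ is at most $2$. The stiff directions are few and change from point to point, which cannot happen for a Gaussian.

\section{Scores: noise removes an exponential dependence}
\label{sec:score}

Let $P_t=P*\mathcal N(0,t\I)$, with score $s_t$ and Fisher information $\cI(P_t)=\|s_t\|^2_{L^2(P_t)}$. If $P\in\cP_\kappa$, then $P_t$ has condition number at most
\[
\kappa_t=\frac{t+\lambda_{\max}}{t+\lambda_{\min}}=\frac{t+1}{t+1/\kappa}.
\]
This is the quantity by which \citet{perbost} explain the speed of diffusion samplers. It also governs learning. We measure a score estimator by its relative error,
\[
\cE_t(\hat s,P)=\Big(\E\|\hat s-s_t\|_{L^2(P_t)}^2\big/\cI(P_t)\Big)^{1/2},
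\]
so that the zero estimator has error one.

\begin{theorem}[Score learning]
\label{thm:score}
Let $\kappa\in[2,\infty]$ and $t\ge0$ be such that $\kappa_t<\infty$.
\begin{itemize}
\item[(i)] If $m\ge m(d,k)$, some estimator satisfies $\sup_{P\in\cP_\kappa}\cE_t(\hat s,P)\le C\min(1,\sqrt{\kappa_t/k})$.
\item[(ii)] If $t=0$, $200\le k\le d$ and $m\le\frac12e^{k/2}$, every estimator satisfies
\[
\sup_{P\in\cP_\kappa}\cE_0(\hat s,P)\ge c\min\big(1,\sqrt{\kappa/k}\big).
\]
\item[(iii)] If $\min(\kappa_t,d)\ge C$ and $m\le\exp(c\min(\kappa_t,d))$, every estimator satisfies $\sup_{P\in\cP_\kappa}\cE_t(\hat s,P)\ge c$.
\end{itemize}
\end{theorem}

Suppose that we want Wasserstein error $\eps\sqrt d$ and that $\eps^{-2}\le\kappa\le d$. A diffusion sampler can stop at a noise level $t$ of order $\eps^2$, because $W_2(P_t,P)\le\sqrt{dt}$. At that level, $\kappa_t$ has order $\eps^{-2}$. With scores required to a small fixed relative error, the sample complexities are
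\[
\underbrace{\exp\big(\tilde\Theta(\kappa)\big)}_{\text{score used by Langevin}},\qquad
\underbrace{\exp\big(\tilde\Theta(\eps^{-2})\big)}_{\text{scores used by diffusion}},\qquad
\underbrace{\exp\big(\tilde\Theta(\eps^{-1})\big)}_{\text{the distribution}} .
\]
For fixed $\eps$ and $\kappa=d$, the first is exponential in $d$ and the other two are polynomial. In this sense noising does benefit the learning phase once the target is not Gaussian. The lower bound covers all estimators, so early stopping and ridge penalties do not circumvent it. The last gap shows that even the noisy scores are harder to learn than the distribution. These are statements about $L^2$ score accuracy, the usual hypothesis in sampling guarantees. They do not say that every sampler run with an inaccurate score fails.

\section{Conclusion}

For log-concave targets, conditioning affects the two learning problems differently. It multiplies the minimax Wasserstein error by $\sqrt\kappa$ until the condition-free rate $1/\log m$ is reached. It enters the exponent of the sample complexity of the score, where noise lowers it to $\kappa_t$.

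Our estimator searches over a net and is not computationally efficient. It remains open whether the exponent $1/\eps$ can be reached in time polynomial in the sample size, in particular by a trained diffusion model. Closing the factor $\log d$ in Corollary~\ref{cor} is a second open problem.

\appendix
\numberwithin{theorem}{section}

\section{Preliminaries}

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $V-\alpha|x|^2/2$ is convex, the law $e^{-V}$ satisfies $\mathrm{Var}(f)\le\alpha^{-1}\E|\nabla f|^2$ \citep{bl}. Every log-concave vector satisfies $\E|X-\E X|^4\le C(\Tr\Sigma)^2$, by Borell's lemma.
\item[(F2)] For $X\sim P$ and $Y=X+\sqrt tZ$ with $Z\sim\gamma$ independent, the potential of $P_t$ has Hessian $\I/t-\mathrm{Cov}(X\mid Y)/t^2$. If $P$ is log-concave, the conditional law of $X$ is $t^{-1}$-strongly log-concave. This Hessian then lies between $0$ and $\I/t$, and the higher derivatives, which are multiples of conditional cumulants, are bounded. If $P\in\cP_\kappa$, then (F1) and the Cram\'er--Rao inequality place the Hessian between $\I/(t+1)$ and $\I/(t+1/\kappa)$. Thus the law of $Y/\sqrt{1+t}$ is in $\cP_{\kappa_t}\subseteq\cP_\kappa$.
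\item[(F3)] The Brenier map from $e^{-U}$ to $e^{-V}$ is $\sqrt{\beta/\alpha}$-Lipschitz if $\nabla^2U\preceq\beta\I$ and $\nabla^2V\succeq\alpha\I$ \citep{caf00,kol13}. If targets converge in $W_2$, their Brenier maps from $\gamma$ converge in $L^2(\gamma)$, since they converge in probability \citep[Corollary 5.23]{villani} and their norms converge.
\item[(F4)] For $P=e^{-V}$ and a log-concave $Q=e^{-U}$, the HWI inequality gives $\KL(P\|Q)\le W_2(P,Q)\,\|\nabla V-\nabla U\|_{L^2(P)}$ \citep{ov}.
\end{itemize}

The first lemma is a Wasserstein version of the minimum-distance method of \citet{yatracos}.

\begin{lemma}
\label{lem:select}
Let $\cQ$ be a finite family of at least two laws on a closed ball $B$ of radius $R$. From $m$ samples of any law $\nu$ on $B$, one can select $\hat Q\in\cQ$ such that
\[
\E\,W_2^2(\hat Q,\nu)\le C\min_{Q\in\cQ}W_2^2(Q,\nu)+CR^2\sqrt{\frac{\log|\cQ|}{m}} .
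\]
\end{lemma}

\begin{proof}
For $f:B\to\R$, set $f^c(y)=\inf_{z\in B}(|z-y|^2-f(z))$. Given $Q,Q'\in\cQ$, Kantorovich duality provides continuous $\varphi,\psi$ on $B$ with $\varphi(x)+\psi(y)\le\frac12|x-y|^2$ and $\int\varphi\dd Q+\int\psi\dd Q'=\frac12W_2^2(Q,Q')$. Let $f=\varphi^c$. Its oscillation is at most $4R^2$, and $f^c\ge\varphi$. Since $|z-y|^2+|z-x|^2\ge\frac12|x-y|^2$, we also have $(-f)^c\ge\psi$.

Let $\mathcal F$ consist of the functions $\pm f$ obtained from all pairs, and define
\[
\Gamma(\nu',Q)=\max_{f\in\mathcal F}\Big(\int f\dd\nu'+\int f^c\dd Q\Big).
\]
For every law $\nu'$ on $B$, we have $\Gamma(\nu',Q)\le W_2^2(\nu',Q)$ and $\Gamma(\nu',Q)+\Gamma(\nu',Q')\ge\frac12W_2^2(Q,Q')$. Let $\hat\nu$ be the empirical measure, let $\hat Q$ minimize $\Gamma(\hat\nu,\cdot)$, and let $Q^*\in\cQ$ be closest to $\nu$. Then
\[
\tfrac12W_2^2(\hat Q,Q^*)\le2\Gamma(\hat\nu,Q^*)\le2W_2^2(\nu,Q^*)+2\max_{f\in\mathcal F}\int f\dd(\hat\nu-\nu).
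\]
By Hoeffding's inequality, the maximum has expectation at most $CR^2\sqrt{\log|\cQ|/m}$. The triangle inequality concludes.
\end{proof}

The second lemma turns a distribution estimator into a score estimator. We use it for upper and for lower bounds. Its proof follows the transport perturbation and the use of (F4) in \citet{baliga}. To obtain the right power of $\kappa$, we bound the Hessian term through the Fisher information.

\begin{lemma}
\label{lem:interp}
Let $\kappa<\infty$. For every estimator $\hat P$, there is a score estimator $\hat s$ using the same samples such that, for all $P\in\cP_\kappa$,
\[
\cE_0(\hat s,P)^2\le\omega^{1/3}+\omega,\qquad\text{where }\ \omega=(72\kappa)^2\,\cR(\hat P,P)^2/d .
\]
\end{lemma}

\begin{proof}
Let $P=e^{-V}$ and $Q=e^{-U}$ be distinct elements of $\cP_\kappa$. Set $f=U-V$, $J=\E_P|\nabla f|^2$ and $\cI=\cI(P)=\E_P\Delta V\ge d$. For $0<h\le1/(2\kappa)$, the map $x\mapsto x-h\nabla f(x)$ is a bi-Lipschitz bijection. The image of $P$ under this map has nonnegative relative entropy with respect to $Q$, that is,
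\[
0\le\E_P\big[U(X-h\nabla f)-V(X)-\log\det(\I-h\nabla^2f)\big].
\]
We use $\nabla^2U\preceq\kappa\I$, the inequality $-\log(1-u)\le u+u^2$ for $|u|\le\frac12$, and $\E_P[\Delta f-\nabla U\cdot\nabla f]=-J$. This gives
\[
\KL(P\|Q)\ge hJ-h^2\big(\E_P|\nabla^2f|^2+\kappa J/2\big).
\]
Both Hessians are positive semi-definite, so $|\nabla^2f|^2\le\kappa(\Delta U+\Delta V)$. Moreover,
\[
\E_P[\Delta U+\Delta V]=2\cI+\E_P[\nabla V\cdot\nabla f]\le\tfrac52\cI+\tfrac12J.
\]
The coefficient of $h^2$ is therefore at most $3\kappa(\cI+J)$. Taking $h=J/(6\kappa(\cI+J))$ and applying (F4), we obtain
\[
\frac{J^2}{12\kappa(\cI+J)}\le\KL(P\|Q)\le W_2(P,Q)\sqrt J .
\]
With $r=J/\cI$ and $w=12\kappa W_2(P,Q)/\sqrt d$, this implies $r^{3/2}\le(1+r)w$. Separating the cases $r\le1$ and $r>1$ gives $r\le(2w)^{2/3}+(2w)^2$.

The class $\cP_\kappa$ is closed and separable for $W_2$, so we can choose $Q\in\cP_\kappa$ measurably with $W_2(\hat P,Q)\le2\inf_{Q'\in\cP_\kappa}W_2(\hat P,Q')$. Then $W_2(P,Q)\le3W_2(\hat P,P)$. Take $\hat s$ to be the score of $Q$ and apply Jensen's inequality.
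\end{proof}

\section{Proof of Theorem~\ref{thm:map} (transport maps)}
\label{app:map}

\subsection{Overview}

Call $P=e^{-V}$ \emph{regular} if $V$ is smooth, all its derivatives of order at least two are bounded, and $\alpha\I\preceq\nabla^2V\preceq\beta\I$ for some $0<\alpha\le\beta<\infty$. For such targets, we differentiate the Monge--Amp\`ere equation and derive the two inequalities in \eqref{eq:sobolev}. We then pass to Hermite coefficients and remove the regularity assumption.

Throughout this appendix, $\E$ is the expectation over $z\sim\gamma$, and $A=\nabla T=\nabla^2\Phi$. Subscripts on $\Phi$ denote partial derivatives, $A^{ab}$ denotes the entries of $A^{-1}$, and repeated indices are summed. Indices are raised with $A^{-1}$, so that $\Phi^a_{ij}=A^{ab}\Phi_{bij}$. The norm $|S|_A$ of a tensor is obtained by contracting each of its indices with $A^{-1}$. Finally, $V_a=(\partial_aV)(T)$ and $H=(\nabla^2V)(T)$.

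\subsection{The differentiated Monge--Amp\`ere equation}

The change of variables $x=T(z)$ gives
\begin{equation}
\label{eq:MA}
\log\det A=V(T)-|z|^2/2-\tfrac d2\log(2\pi).
\end{equation}
The next lemma justifies all the integrations by parts below.

\begin{lemma}
\label{lem:reg}
If $P$ is regular, then $\Phi$ is smooth, $\beta^{-1/2}\I\preceq A\preceq\alpha^{-1/2}\I$, and every derivative of $\Phi$ grows at most polynomially.
\end{lemma}

\begin{proof}
The bounds on $A$ follow from (F3) applied to $T$ and to its inverse. Thus $\Phi$ is a uniformly convex $C^{1,1}$ solution of \eqref{eq:MA}. Fix $z_0$, let $r=1/(1+|z_0|)$, and set
\[
\Psi(y)=r^{-2}\big(\Phi(z_0+ry)-\Phi(z_0)-r\,T(z_0)\cdot y\big).
\]
This function has the same Hessian bounds as $\Phi$. It solves $\log\det\nabla^2\Psi=h(y,\nabla\Psi)$, where $h(y,p)$ equals $V(T(z_0)+rp)-|z_0+ry|^2/2$ up to a constant. Since $\nabla V\circ T$ grows at most linearly, all derivatives of $h$ of positive order are bounded on bounded sets, uniformly in $z_0$. The interior H\"older estimate for second derivatives \citep{caf90}, followed by Schauder estimates, shows that $\Psi$ is smooth and bounds each of its derivatives at $0$ uniformly in $z_0$. Hence $|\nabla^j\Phi(z_0)|=O((1+|z_0|)^{j-2})$ for $j\ge2$.
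\end{proof}

Differentiating \eqref{eq:MA} once gives $\Phi^a_{ai}=V_a\Phi_{ai}-z_i$. It follows that $\partial_aA^{ab}=-A^{bi}\Phi^a_{ai}=z_aA^{ab}-V_b$. For a vector field $u$, the following two expressions therefore agree:
\begin{equation}
\label{eq:div}
\Div u:=A^{ab}\partial_bu_a-V_au_a=\partial_a(A^{ab}u_b)-z_aA^{ab}u_b .
\end{equation}
Since $\partial/\partial x_a=A^{ab}\partial_b$, the first is the divergence of $u$ with respect to $P$ in the variable $x$. The second is the divergence of $A^{-1}u$ with respect to $\gamma$ in the variable $z$. In particular, the operator $\cL f=\Div\nabla f$ satisfies
\begin{equation}
\label{eq:ibp}
\E[g\,\cL f]=-\E[A^{ab}\partial_ag\,\partial_bf].
\end{equation}
Differentiating \eqref{eq:MA} a second time gives, entry by entry,
\begin{equation}
\label{eq:LA}
\cL A=G+M,\qquad G_{ij}=\Phi_{iab}\Phi^{ab}_j,\qquad M=AHA-\I .
\end{equation}
The matrix $G$ is a Gram matrix, so $G\succeq0$. Taking traces and expectations in \eqref{eq:LA} yields the bound of \citet{kol13},
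\begin{equation}
\label{eq:trace}
\E\Tr(AHA)\le d .
\end{equation}

\subsection{Second derivatives of the map}

\begin{proposition}
\label{prop:H2}
If $P$ is regular, then $3\,\E|\nabla^3\Phi|^2\le\E|A|^2$.
\end{proposition}

\begin{proof}
Take the Frobenius product of \eqref{eq:LA} with $A^2$. By \eqref{eq:ibp} and $\Tr(A^2HA^2)\ge0$,
\[
\E\Tr A^2\ge\E\Big[\Tr(A^2G)+A^{ab}\Tr\big(\partial_a(A^2)\,\partial_bA\big)\Big].
\]
At a given point, choose an orthonormal basis in which $A=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$. The bracket equals
\[
\sum_{a,b,c}\Phi_{abc}^2\Big(\frac{\sigma_a^2}{\sigma_b\sigma_c}+\frac{\sigma_b}{\sigma_a}+\frac{\sigma_c}{\sigma_a}\Big).
\]
Since $\Phi_{abc}$ is symmetric, each of the three ratios can be replaced by its average over the permutations of $(a,b,c)$. Each ratio has geometric mean one over these permutations, so each average is at least one.
\end{proof}

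\subsection{Third derivatives of the map}

\begin{proposition}
\label{prop:H3}If $P\in\cP_\kappa$ is regular, then $\E|\nabla^4\Phi|^2\le18\,\kappa d$.
\end{proposition}

\begin{proof}
For a density $e^{-U}$, write $\dv_Uv=\partial_av_a-(\partial_aU)v_a$. Two integrations by parts give
\begin{equation}
\label{eq:bochner}
\int(\dv_Uv)(\dv_Uv')\,e^{-U}=\int\big(\partial_av_b\,\partial_bv'_a+(\partial_{ab}U)\,v_av'_b\big)\,e^{-U}.
\end{equation}
Consider the matrix-valued field $u_a=A^{-1}\partial_aA$, whose $(i,j)$ entry is $\Phi^i_{aj}$. The symmetry of $\nabla^3\Phi$ gives $A^{ab}(\partial_bA)A^{-1}(\partial_aA)=G$. By \eqref{eq:LA},
\[
\Div u=A^{-1}(\cL A-G)=A^{-1}M,\qquad\text{so that}\qquad\Tr\big((\Div u)^2\big)=|M|_A^2 .
\]
We apply \eqref{eq:bochner} to the $(i,j)$ and $(j,i)$ entries and sum over $i,j$, once for each reading of \eqref{eq:div}. Set $R_{ab,ij}=\Phi_{abp}\Phi^p_{ij}$.

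\emph{Target side.} In the variable $x$, the Hessian term in \eqref{eq:bochner} is $H_{ab}\Tr(u_au_b)=\Tr(HG)\ge0$. The derivatives of the field are
\[
\frac{\partial}{\partial x_a}\Phi^i_{bj}=\Phi^{ai}_{bj}-\Phi^{aip}\Phi_{pbj}=:Y^{ai}_{bj}.
\]
With indices lowered, $Y_{ai,bj}=\Phi_{aibj}-R_{ai,bj}$. This tensor is invariant under $(a,i)\leftrightarrow(b,j)$, so the first term in \eqref{eq:bochner} is $Y^{ai}_{bj}Y^{bj}_{ai}=|Y|_A^2$. Hence $\E|Y|_A^2\le\E|M|_A^2$.

\emph{Gaussian side.} In the variable $z$, the field is $v^a=A^{ab}u_b$, with entries $\Phi^{ai}_j$. The Hessian term is $\sum_a\Tr((v^a)^2)$. It is nonnegative because each $v^a$ is $A^{-1}$ times a symmetric matrix. The derivatives are
\[
\partial_b\Phi^{ai}_j=\Phi^{ai}_{bj}-\Phi^{ap}_b\Phi^i_{pj}-\Phi^{ip}_b\Phi^a_{pj}=:X^{ai}_{bj}.
\]
With indices lowered, $X_{ai,bj}=\Phi_{aibj}-R_{ab,ij}-R_{ib,aj}$, which has the same invariance. Hence $\E|X|_A^2\le\E|M|_A^2$.

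\emph{Combination.} Since $\nabla^4\Phi$ is symmetric,
\[
\Phi_{aibj}=Y_{ab,ij}+Y_{ib,aj}-X_{ai,bj}.
\]
Permuting indices preserves $|\cdot|_A$, so $\E|\nabla^4\Phi|_A^2\le9\,\E|M|_A^2$. Lemma~\ref{lem:reg} gives $\kappa^{-1/2}\I\preceq A\preceq\I$. Thus $|\nabla^4\Phi|\le|\nabla^4\Phi|_A$, and
\[
|M|_A^2=\Tr(HAHA)-2\Tr H+\Tr A^{-2}\le\kappa\Tr(AHA)+\kappa d .
\]
By \eqref{eq:trace}, the right-hand side has expectation at most $2\kappa d$.
\end{proof}

\subsection{Hermite tails}

\begin{proof}[Proof of Theorem~\ref{thm:map}]
Assume first that $P$ is regular. Let $e_n$ be the squared norm of the component of degree $n$ in the Hermite expansion of $T$. Then
\[
\sum_{n\ge1}e_n=\Tr\Sigma,\qquad \E|\nabla^jT|^2=\sum_nn(n-1)\cdots(n-j+1)\,e_n .
\]
Proposition~\ref{prop:H2} gives $\sum_{n\ge2}n(3n-4)e_n\le e_1\le\Tr\Sigma$. For $n\ge k+1$, we have $n(3n-4)\ge3k^2$, which proves \eqref{eq:tail1}. For $n\ge k+1\ge3$, we have $n(n-1)(n-2)\ge\frac34k^3$, so Proposition~\ref{prop:H3} proves \eqref{eq:tail2} when $k\ge2$. The case $k=1$ follows from \eqref{eq:tail1}.

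For a general log-concave $P$, the law proportional to $e^{-t|x|^2/2}P_t(\mathrm dx)$ is regular by (F2), and it converges to $P$ in $W_2$ as $t\to0$. For $P\in\cP_\kappa$, use instead the law of $Y/\sqrt{1+t}$, which is regular and belongs to $\cP_\kappa$. By (F3), both inequalities pass to the limit.
\end{proof}

\section{Proof of Theorem~\ref{thm:dist} and Corollary~\ref{cor} (distribution learning)}
\label{app:dist}

\subsection{Overview}

The upper bound applies Lemma~\ref{lem:select} to a net of polynomial generators. The lower bound combines Lemma~\ref{lem:interp} with the following statement about scores, proved in Sections~\ref{app:hard}--\ref{app:reflect}.

\begin{proposition}
\label{prop:hard}
There is a universal $c_0\in(0,1]$ such that, if $2\le\kappa\le k/100$, $k\le d$ and $m\le\frac12e^{k/2}$, every score estimator satisfies
\[
\sup_{P\in\cP_\kappa}\cE_0(\hat s,P)^2\ge c_0\,\kappa/k .
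\]
\end{proposition}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:dist}(i)]
Let $\sigma^2=\Tr\Sigma$ and $\tau=\|T-\Pi_kT\|_{L^2(\gamma)}$. From half of the samples, compute the empirical mean $\bar x$ and the trace $\hat\sigma^2$ of the empirical covariance. If $\hat\sigma=0$, return the point mass at $\bar x$. This is exact when $\sigma=0$, so assume $\sigma>0$. By (F1) and Chebyshev's inequality, the event
\[
\Omega=\{|\bar x-\E X|\le\sigma/2,\ \ \sigma/2\le\hat\sigma\le2\sigma\}
\]
has probability at least $1-C/m$.

Polynomial maps of degree at most $k$ form a subspace of $L^2(\gamma;\R^d)$ of dimension $n_k=d\binom{d+k}{k}$. Its ball of radius $3$ has a $k^{-2}$-net $\mathcal S$ with $\log|\mathcal S|\le n_k\log(7k^2)\le2kn_k$. Let $\pi$ be the projection of $\R^d$ onto the centered ball of radius $R=k^2$, and let $\cQ=\{(\pi\circ S)_\#\gamma:S\in\mathcal S\}$. Given the first half of the samples, let $P'$ be the law of $X'=(X-\bar x)/\hat\sigma$ for a fresh $X\sim P$. Use the second half to apply Lemma~\ref{lem:select} to $\nu=\pi_\#P'$. The estimator $\hat P$ is the image of $\hat Q$ under $y\mapsto\bar x+\hat\sigma y$.

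On $\Omega$, the map $T'=(T-\bar x)/\hat\sigma$ has norm at most $3$. The point of $\mathcal S$ closest to $\Pi_kT'$ gives a law in $\cQ$ within distance $\tau/\hat\sigma+k^{-2}$ of $\nu$, because $\pi$ is $1$-Lipschitz. Also,
\[
W_2^2(\nu,P')\le\frac{\E|X'|^4}{R^2}\le\frac{C}{k^4},\qquad R^2\sqrt{\frac{\log|\cQ|}{m}}\le\frac{C}{k^4}.
\]
Hence $\E[W_2^2(\hat P,P)\mathbf 1_\Omega]\le C(\tau^2+\sigma^2k^{-4})$.

In all cases, $W_2(\hat P,P)\le\sigma+|\bar x-\E X|+k^2\hat\sigma$, which has fourth moment at most $Ck^8\sigma^4$. By Cauchy--Schwarz, the complement of $\Omega$ contributes at most $Ck^4\sigma^2m^{-1/2}\le C\sigma^2k^{-4}$. We conclude that $\cR(\hat P,P)\le C(\tau+\sigma/k^2)$, and Theorem~\ref{thm:map} gives both bounds.
\end{proof}

\subsection{A random convex potential}
\label{app:hard}

We first work in dimension $k$, with $2\le\kappa\le k/100$. Set
\[
\eta=10^{-3},\qquad\mu=\tfrac1{10},\qquad\rho^2=\eta k,\qquad n=\Big\lfloor\frac{k}{100\kappa}\Big\rfloor,\qquad\theta=\frac nk .
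\]
Then $\frac1{200}\le\kappa\theta\le\frac1{100}$ and $\theta\le\frac1{200}$. Let $\cG=(\cG_1,\dots,\cG_n)$ be independent homogeneous Poisson processes on $\R^k$, each having on average $\mu$ points in a ball of radius $\rho$. With $\ell(x)=\frac12(\rho^2-|x|^2)_+$, define
\[
f_j(x)=\max_{g\in\cG_j}\ell(x-g),\qquad F=\frac1n\sum_{j=1}^nf_j,\qquad D(x)=\min_{\delta\in\R^k}\Big(F(x+\delta)+\frac\kappa2|\delta|^2\Big).
\]
Let $P_\cG$ have density proportional to $e^{-V}$, where $V(x)=\frac34|x|^2+\frac14D(x)$.

\begin{lemma}
\label{lem:family}
Almost surely, $0\le D\le F\le\rho^2/2$, $P_\cG\in\cP_\kappa$ and $\cI(P_\cG)\le2k$. Moreover, $D(x)$ depends only on the points of $\cG$ within distance $2\rho$ of $x$.
\end{lemma}

\begin{proof}
The bounds on $D$ are immediate. They force the minimizing $\delta$ to satisfy $|\delta|\le\rho$, which gives the last claim. The function $f_j+|x|^2/2$ is a supremum of affine functions and of $|x|^2/2$, so $F+|x|^2/2$ is convex. As $\kappa\ge2$, the quadratic form $\frac\kappa2|y-x|^2+|x|^2-\frac12|y|^2$ is nonnegative. Thus $F(y)+\frac\kappa2|y-x|^2+|x|^2$ is jointly convex, and its minimum over $y$, which is $D+|x|^2$, is convex. Also, $D-\kappa|x|^2/2$ is an infimum of affine functions. Hence $-2\I\preceq\nabla^2D\preceq\kappa\I$ and
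\[
\I\preceq\nabla^2V\preceq\big(\tfrac32+\tfrac\kappa4\big)\I\preceq\kappa\I.
\]
Finally, $F$ and $D$ are $\rho$-Lipschitz, so $\cI=\E[\nabla V\cdot(\frac32X+\frac14\nabla D)]\le\frac32k+\frac\rho4\sqrt{\cI}$. This implies $\cI\le2k$.
\end{proof}

\subsection{Size of the random force}

\begin{lemma}
\label{lem:force}
We have $\E_\cG\big[e^{-D(0)/4}\,|\nabla D(0)|^2\big]\ge c\kappa$.
\end{lemma}

\begin{proof}
We show that $D(0)$ is noticeably smaller than $F(0)$, and deduce that the minimizing displacement cannot be too short. Let $B$ be the centered ball of radius $\rho$. If $g$ is uniform in $B$, then $|g|=\rho e^{-\xi/k}$ with $\xi$ a standard exponential variable. Therefore
\[
\ell(g)\le\eta\xi,\qquad\E\,\ell(g)=\frac{\eta k}{k+2},\qquad\E(g\cdot y)^2\le\eta|y|^2\quad\text{for all }y .
\]

\emph{Moments of $F(0)$.} Restricting to the event that $\cG_j$ has exactly one point in $B$ gives $\E F(0)\ge\mu e^{-\mu}\,\E\ell(g)\ge0.8\,\mu\eta$. Bounding a maximum by a sum gives $\E F(0)^2\le\E f_1(0)^2\le2\mu\eta^2$. Almost surely, each $f_j$ is differentiable at $0$. Its gradient is the point of $\cG_j\cap B$ closest to $0$, or zero if there is none. These gradients are independent and centered, so $\E|\nabla F(0)|^2\le\mu\rho^2/n=\mu\eta/\theta$.

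\emph{A trial displacement.} Move away from all the nearby points at once, by setting
\[
\delta=-\frac2k\sum_{j=1}^n\ \sum_{g\in\cG_j\cap B}g,\qquad\text{so that}\qquad\E|\delta|^2\le\frac{4n\mu\rho^2}{k^2}=4\mu\eta\theta .
\]
We bound $f_j(\delta)$ by $\sum_{g\in\cG_j}\ell(\delta-g)$ and split this sum in two.

By the Mecke formula, the points in $B$ contribute $\mu\,\E\,\ell(\delta-2g/k-g)$ in expectation, where $g$ is now uniform in $B$ and independent of $\delta$. For $g\in B$ and any $y$, we have $\ell(y-g)\le(\ell(g)+g\cdot y)_+$. Moreover,
\[
\ell(g)-2|g|^2/k=(1+4/k)\ell(g)-2\eta\le\eta(1.1\,\xi-2).
\]
This contribution is therefore at most
\[
\mu\big(\eta\,\E(1.1\,\xi-2)_++\E|g\cdot\delta|\big)\le\mu\eta\big(0.2+2\sqrt{\mu\theta}\big).
\]

The points outside $B$ form a Poisson process independent of $\delta$. Such a point contributes only if it has the form $\delta+g$ with $g\in B$ and $|\delta+g|>\rho$. In that case, $\ell(g)\le g\cdot\delta+|\delta|^2/2$. With $g$ again uniform in $B$, their expected contribution is at most
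\[
\mu\big(\E|g\cdot\delta|+\tfrac12\E|\delta|^2\big)\le\mu\eta\big(2\sqrt{\mu\theta}+2\mu\theta\big).
\]
Adding the cost $\frac\kappa2\E|\delta|^2$ gives
\[
\E D(0)\le\mu\eta\big(0.2+4\sqrt{\mu\theta}+2\mu\theta+2\kappa\theta\big)\le0.4\,\mu\eta .
\]
Since $0\le D\le F$ and $e^{-D/8}\ge1-F/8$, it follows that
\begin{equation}
\label{eq:gain}
\E\big[e^{-D(0)/8}\,(F(0)-D(0))\big]\ge0.4\,\mu\eta-\tfrac18\E F(0)^2\ge0.3\,\mu\eta .
\end{equation}

\emph{Conclusion.} The minimizer $\delta^*$ in the definition of $D(0)$ satisfies $\nabla D(0)=-\kappa\delta^*$. By convexity of $F+\kappa|x|^2/2$,
\[
F(0)-D(0)\le-\nabla F(0)\cdot\delta^*\le|\nabla F(0)|\,|\nabla D(0)|/\kappa.
\]
Inserting this in \eqref{eq:gain} and applying Cauchy--Schwarz gives
\[
\E\big[e^{-D(0)/4}|\nabla D(0)|^2\big]\ge\frac{(0.3\,\mu\eta\kappa)^2}{\mu\eta/\theta}\ge\frac{0.09\,\mu\eta}{200}\,\kappa .\qedhere
\]
\end{proof}

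\subsection{The samples do not reveal the sign of the force}
\label{app:reflect}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Fix $x\in\R^k$. Let $\cG^x$ be obtained from $\cG$ by replacing each point $g$ with $|g-x|\le3\rho$ by $2x-g$, and let $D^x$ be the corresponding function. This operation is an involution that preserves the law of $\cG$. By the locality in Lemma~\ref{lem:family}, $D^x(y)=D(2x-y)$ when $|y-x|\le\rho$. Hence
\begin{equation}
\label{eq:flip}
D^x(x)=D(x),\qquad\nabla D^x(x)=-\nabla D(x).
\end{equation}
For the same reason, $D^x(y)=D(y)$ when $|y-x|>5\rho$.

Let $\phi$ be the density of $\mathcal N(0,\frac23\I)$. The density of $P_\cG$ is $\phi e^{-D/4}$ divided by a constant in $[e^{-\rho^2/8},1]$. A ball of radius $r$ has volume at most $(2\pi er^2/k)^{k/2}$, so $\phi$ gives mass at most $(37.5\,e\eta)^{k/2}\le e^{-k}$ to any ball of radius $5\rho$. Thus
\[
\mathrm{TV}(P_\cG,P_{\cG^x})\le e^{\rho^2/8}e^{-k}\le e^{-k/2}.
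\]
The laws of $m$ samples are therefore at total variation distance at most $\frac12$.

Let $r(\cG,x)$ be the expected squared error of $\hat s(x)$ when the samples come from $P_\cG$. By \eqref{eq:flip}, the two scores at $x$ differ by a vector of norm $|\nabla D(x)|/2$. Any prediction has squared errors summing to at least half the square of this norm, and the two sample laws overlap by at least $\frac12$. Therefore
\[
r(\cG,x)+r(\cG^x,x)\ge\tfrac1{16}|\nabla D(x)|^2 .
\]
Both densities at $x$ are at least $\phi(x)e^{-D(x)/4}$. Averaging over $\cG$ and using stationarity and Lemma~\ref{lem:force}, we obtain
\begin{equation}
\label{eq:block}
\E_\cG\int r(\cG,x)\,P_\cG(\mathrm dx)\ge\frac1{32}\int\phi(x)\,\E_\cG\big[e^{-D(x)/4}|\nabla D(x)|^2\big]\dd x\ge c\kappa .
\end{equation}

In dimension $d$, let $P$ be the product of $\lfloor d/k\rfloor\ge d/(2k)$ such laws, drawn independently, and of a standard Gaussian on the remaining coordinates. Then $P\in\cP_\kappa$ and $\cI(P)\le2d$. For a given block, the other coordinates of the samples and of the test point are independent randomization, so \eqref{eq:block} applies. Summing over blocks gives an average squared error of at least $c\kappa d/(2k)$. Dividing by $2d$ concludes.
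\end{proof}

\subsection{Lower bound and sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:dist}(ii)]
Let $\kappa'=\min(\kappa,k/100)\ge2$ and $\bar\cR=\sup_{P\in\cP_{\kappa'}}\cR(\hat P,P)$. By Lemma~\ref{lem:interp} and Proposition~\ref{prop:hard}, the number $\omega=(72\kappa')^2\bar\cR^2/d$ satisfies $\omega^{1/3}+\omega\ge c_0\kappa'/k$. The right-hand side is at most one, so $\omega\ge(c_0\kappa'/(2k))^3$. Hence
\[
\bar\cR^2\ge c\,\frac{d\kappa'}{k^3}\ge\frac{c\,d}{100}\,\min\Big(\frac1{k^2},\frac{\kappa}{k^3}\Big).
\]
Since $\cP_{\kappa'}\subseteq\cP_\kappa$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The function $\psi(k)=\min(1/k,\sqrt\kappa/k^{3/2})$ satisfies $\psi(k_\eps)=\eps$, and $k\psi(k)$ is nonincreasing. Apply Theorem~\ref{thm:dist}(i) with $k=\lceil C_1k_\eps\rceil$ for a large constant $C_1$, and use $\binom{d+k}{k}\le(e(d+k)/k)^k$. This gives the upper bound. For the lower bound, apply Theorem~\ref{thm:dist}(ii) with $k=\lfloor c_1k_\eps\rfloor$ for a small constant $c_1$. This integer is at least $200$ when $\eps$ is small, since $k_\eps\ge\eps^{-2/3}$. The last statement follows in the same way from the first bound of Theorem~\ref{thm:dist}(i) and from $\Tr\Sigma\le d$ on $\cP_\infty$.
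\end{proof}

\section{Proof of Theorem~\ref{thm:score} (score learning)}

\emph{Proof of (i).} If $k<\kappa_t$, use the zero estimator. Otherwise, add Gaussian noise of variance $t$ to the samples and divide by $\sqrt{1+t}$. By (F2), the resulting law is in $\cP_{\kappa_t}$. Theorem~\ref{thm:dist}(i) and Lemma~\ref{lem:interp}, with $\omega\le C(\kappa_t/k)^3$, estimate its score with squared relative error at most $C\kappa_t/k$. Undoing the scaling does not change the relative error.

\medskip
\noindent\emph{Proof of (ii).} Apply Proposition~\ref{prop:hard} to the subclass $\cP_{\min(\kappa,k/100)}$.

\medskip
\noindent\emph{Proof of (iii).} The case $t=0$ follows from (ii), so let $t>0$. Set $k=\lfloor\frac{c_0}{8}\min(\kappa_t,d)\rfloor$ and $\kappa'=k/100$. With suitable constants in the statement, $k\ge200$ and $m\le\frac12e^{k/2}$. Also $\kappa'\le\kappa_t\le\kappa$. Since $2\le\kappa_t\le1+1/t$, we have $t\kappa_t\le2$, and thus $t\kappa'\le c_0/400$.

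Let $P=e^{-V}\in\cP_{\kappa'}$, $X\sim P$ and $Y=X+\sqrt tZ$. We have $s_t(Y)=\E[s_0(X)\mid Y]$, so $\cI(P_t)\le\cI(P)$. Applying (F1) to the conditional law of $X$ gives
\[
\E|s_0(X)-s_t(Y)|^2\le t\,\E|\nabla^2V(X)|^2\le t\kappa'\,\E\Delta V(X)\le\frac{c_0}{400}\,\cI(P).
\]
Given an estimator $\hat s$ of $s_t$, consider the randomized estimator $\tilde s(x)=\hat s(x+\sqrt tZ)$ of $s_0$. By the triangle inequality,
\[
\cE_0(\tilde s,P)\le\cE_t(\hat s,P)+\sqrt{c_0}/20 .
\]
Proposition~\ref{prop:hard} shows that the supremum of the left-hand side over $\cP_{\kappa'}$ is at least $\sqrt{c_0}/10$. Hence $\sup_{P\in\cP_\kappa}\cE_t(\hat s,P)\ge\sqrt{c_0}/20$. \qed

\end{document}
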